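\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\pa}{\operatorname{pa}}
\newcommand{\an}{\operatorname{an}}
\newcommand{\nd}{\operatorname{nd}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal M^{\leq 3}}
\newcommand{\MG}{\mathcal M^{2}}
\newcommand{\RR}{\mathbb R}

\title{Smallest Rank Conditions for Linear Acyclic Causal Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gigliotti and Robeva described the second- and third-order moments of a linear non-Gaussian acyclic model by rank conditions whose size is one more than the in-degree. We determine the smallest possible size for every directed acyclic graph $G$. It equals $\rho(G)+1$, where $\rho(G)$ is a separation number that is computable in polynomial time, never exceeds the maximum in-degree, and can stay bounded as the in-degree grows. We give explicit conditions of this size, and we prove that linear combinations of smaller minors of the moment matrix never define the model. For transitively closed graphs our equations have the least degree among all defining polynomials. For graphs whose non-sinks form a multitree, we characterize the families that admit equations of bounded degree.
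\end{abstract}

\section{Introduction}

A directed acyclic graph (DAG) $G=(V,E)$ specifies the linear structural equations
\begin{equation}\label{eq:sem}
X_v=\sum_{p\to v\in E}\lambda_{pv}X_p+\eps_v,\qquad v\in V,
\end{equation}
with independent centered errors $\eps_v$. For non-Gaussian errors this is the LiNGAM of~\cite{shimizu}, in which the graph is identifiable from observational data. One can check whether a graph fits by evaluating polynomials in the covariance matrix $S$ and the third-moment tensor $T$ of $X$. This calls for simple equations for the set $\M(G)$ of all pairs $(S,T)$ arising from~\eqref{eq:sem}.

Gigliotti and Robeva~\cite[Theorem 3.1]{GR} found defining equations for every DAG. They are minors of the \emph{moment matrix} $R$, which consists of $S$ followed by the slices of $T$. A vertex with $d$ parents contributes minors of size $d+1$. This can be far from the best possible: quadrics suffice for polytrees, whatever their in-degrees~\cite{ADGHR}. Section~4 of~\cite{GR} points out the discrepancy and derives further valid equations, but does not determine which smaller conditions define the model of a general DAG.

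We settle this question. Theorem~\ref{thm:main} replaces the parent sets by arbitrary \emph{separators}, and shows that minimum separators give the smallest rank conditions for every DAG. The lower bound allows all linear combinations of minors of $R$. The theorem contains the characterization in~\cite{GR} and gives quadrics for polytrees.

\begin{example}\label{ex:intro}
Let $G$ have the edges $1\to2$, $3\to4$, and $i\to5$ for $i\le4$, so that it consists of two triangles with a common sink. The description in~\cite{GR} uses $5\times5$ minors. By Theorem~\ref{thm:main}, a pair $(S,T)$ with $S$ positive definite lies in $\M(G)$ exactly when $s_{ij}=t_{ijz}=0$ for $i\in\{1,2\}$, $j\in\{3,4\}$, $z\in V$, and the matrices
\begin{gather*}
\begin{bmatrix}S_{12,1}&T_{12,1\times V}\end{bmatrix},\qquad
\begin{bmatrix}S_{34,3}&T_{34,3\times V}\end{bmatrix},\\
\begin{bmatrix}S_{125,12}&T_{125,12\times V}\end{bmatrix},\qquad
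\begin{bmatrix}S_{345,34}&T_{345,34\times V}\end{bmatrix}
\end{gather*}
have dependent rows. With $k$ triangles the degree in~\cite{GR} becomes $2k+1$, while ours remains $3$.
\end{example}

Section~\ref{sec:background} fixes notation and reviews earlier work. Section~\ref{sec:main} states the main theorem. Section~\ref{sec:additional} gives upper and lower bounds for arbitrary polynomial equations. The proofs are in Section~\ref{sec:proofs}. Section~\ref{sec:applications} treats computation and special classes of graphs, and Section~\ref{sec:discussion} describes what remains open.

\section{Background}\label{sec:background}

\subsection{Preliminaries}

Let $V=\{1,\dots,n\}$ with $n\ge2$, ordered so that $u\to w$ implies $u<w$. We write $\pa(v)$ for the parents of $v$ and $\an(v)$ for its ancestors, including $v$. For $A\subseteq V$, let $\an(A)=\bigcup_{a\in A}\an(a)$, and let $\pa(A)$ be the set of vertices outside $A$ with an edge into $A$. The set $A$ is \emph{ancestral} if $\an(A)=A$.

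We regard $X_1,\dots,X_n$ as a basis of a real vector space, and $S$ and $T$ as the symmetric forms with $S(X_i,X_j)=s_{ij}$ and $T(X_i,X_j,X_k)=t_{ijk}$. Put $T_z=T(\cdot,\cdot,X_z)$. Edge weights $\Lambda\in\RR^E$ define a second basis $\eps_1,\dots,\eps_n$ through~\eqref{eq:sem}, and
\[
X_v=\sum_{h\in\an(v)}b_{hv}\eps_h,\qquad (b_{hv})=(I-\Lambda)^{-1}.
\]

\begin{definition}
The Gaussian model $\MG(G)$ consists of the positive definite $S$ that are diagonal in the basis $(\eps_v)$ for some $\Lambda\in\RR^E$. The model $\M(G)$ consists of the pairs $(S,T)\in PD(\RR^n)\times\Sym^3(\RR^n)$ that are both diagonal in this basis for some $\Lambda$. A family of polynomials \emph{cuts out} $\M(G)$ if its zero set in $PD(\RR^n)\times\Sym^3(\RR^n)$ is $\M(G)$.
\end{definition}

\begin{problem}
Given $G$, how small can the minors, or the degrees, in a family that cuts out $\M(G)$ be?
\end{problem}

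\subsection{Prior work}

\subsubsection*{Linear Gaussian models}
Given $C\subseteq V$, call an edge \emph{$C$-free} if its tail is not in $C$. Let $G_A^C$ be the undirected graph on $A$ formed by the $C$-free edges. We use the soundness and completeness of $d$-separation for Gaussian models (see~\cite{STD}), with $d$-separation in the form of~\cite[Theorem 4.1]{darwiche}.

\begin{lemma}\label{lem:dsep}
Let $u,w\notin C$ be distinct. Then $\det S_{C\cup u,C\cup w}$ vanishes on $\MG(G)$ if and only if $u$ and $w$ lie in different components of $G_A^C$, where $A=\an(C\cup\{u,w\})$.
\end{lemma}

Pearl and Meshkat~\cite{PM} showed that $\MG(G)$ can be defined by partial correlations with conditioning sets smaller than the parent sets; see also~\cite[Section 4]{ZLT}. The covariance part of our construction is a variant of their idea.

Section~\ref{sec:additional} draws on work about hidden variables. Its equations are nested determinants in the sense of~\cite{DRW}, and they use residuals as instruments, as in~\cite{CPB}. Its closure operation is modeled on bow-free identification~\cite{BP} and on the arid projection of~\cite{SER}. Distributions in which only one pair of variables is dependent, which underlie our lower bounds, were studied in~\cite{evans}.

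\subsubsection*{Linear non-Gaussian models}
Theorem 3.1 of~\cite{GR} states that a pair with $S$ positive definite lies in $\M(G)$ if and only if, for each $w$,
\[
M_w=\begin{bmatrix}S_{\pa(w)\cup w,\,\nd(w)}&T_{\pa(w)\cup w,\,\nd(w)\times V}\end{bmatrix}
\]
has rank $|\pa(w)|$. Here $\nd(w)$ is the set of non-descendants. Polytrees are treated in~\cite{ADGHR}. We need only the smallest case~\cite[Example 1.1]{ADGHR}: the vanishing ideal of the two-vertex DAG $u\to w$ is generated by the $2$-minors of
\begin{equation}\label{eq:edge}
\begin{bmatrix}s_{uu}&t_{uuu}&t_{uuw}\\ s_{uw}&t_{uuw}&t_{uww}\end{bmatrix}.
\end{equation}
The connection between vertex cuts and independence of linear combinations appears in~\cite{DSZ}. Other moment constraints have been used to test linearity~\cite{SD} and to learn graphs with disjoint cycles~\cite{cycles}.

\subsection{Notation}

As in~\cite{GR}, $T_{A,B\times C}$ is the matrix with entry $t_{abc}$ in row $a\in A$ and column $(b,c)\in B\times C$. Thus $R=\begin{bmatrix}S&T_{V,V\times V}\end{bmatrix}$. We often omit braces around small sets. Orthogonality refers to $S$, and
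\[
X_{v\cdot C}=X_v-S_{v,C}S_{C,C}^{-1}X_C
\]
is the residual of $X_v$ after projection onto $\spn(X_C)$. Once $\Lambda$ is fixed, we put $\omega_v=S(\eps_v,\eps_v)$, and the \emph{support} of a vector means its support in the basis $(\eps_v)$. On the model,
\begin{equation}\label{eq:disjoint}
S(Y,Z)=0\ \text{ and }\ T(Y,Z,\cdot)=0\quad\text{whenever $Y$ and $Z$ have disjoint supports.}
\end{equation}
A vector is \emph{monic at $v$} if it lies in $X_v+\spn(X_1,\dots,X_{v-1})=\eps_v+\spn(\eps_1,\dots,\eps_{v-1})$.

\section{Optimal characterization of $\M(G)$}\label{sec:main}

We attach a rank condition to each pair of vertices. Edges need conditions as well as non-edges, because they impose constraints on $T$.

\begin{definition}\label{def:sep}
Let $u<w$ and $A=\an(\{u,w\})$. A set $C\subseteq A\setminus w$ is a \emph{separator} for $(u,w)$ if
\begin{itemize}
\item $u\to w\in E$, and the component of $w$ in $G_A^C$ is disjoint from $\an(u)$; or
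\item $u\to w\notin E$, and $u$ lies neither in $C$ nor in the component of $w$ in $G_A^C$.
\end{itemize}
The \emph{separation number} of $G$ is
\[
\rho(G)=\max_{u<w}\ \min\{|C|: C\text{ is a separator for }(u,w)\}.
\]
\end{definition}

\begin{theorem}\label{thm:main}
Let $G$ be a DAG.
\begin{enumerate}
\item[(a)] Choose any separator $C=C_{uw}$ for each pair $u<w$. Then $(S,T)\in PD(\RR^n)\times\Sym^3(\RR^n)$ lies in $\M(G)$ if and only if each of the following matrices has rank at most $|C|$:
\begin{align}
&\begin{bmatrix}S_{C\cup w,\,C}&T_{C\cup w,\,\an(u)\times V}\end{bmatrix}
&&\text{for } u\to w\in E,\label{eq:Medge}\\
&(S+xT_z)_{C\cup w,\,C\cup D}
&&\text{for } u\to w\notin E,\ z\in V,\ x\in\RR.\label{eq:Mnon}
\end{align}
Here $D$ is the component of $u$ in $G^C_{\an(\{u,w\})}$.
\item[(b)] The model $\M(G)$ is cut out by linear combinations of minors of $R$ of size at most $r$ if and only if $r\ge\rho(G)+1$.
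\end{enumerate}
\end{theorem}

\begin{remark}
The set $\pa(w)$ is a separator for every $(u,w)$, so $\rho(G)\le\max_w|\pa(w)|$. With this choice, the columns of~\eqref{eq:Medge} and~\eqref{eq:Mnon} are combinations of columns of $M_w$, and (a) gives the sufficiency of the conditions of~\cite{GR}. By the Cauchy--Binet formula, the lower bound in (b) covers all rank conditions on matrices $LRL'$ with $L,L'$ constant.
\end{remark}

\begin{example}[Example~\ref{ex:intro} continued]
The empty set is a separator for every non-edge. We take $\{1\}$ for $1\to2$, $\{3\}$ for $3\to4$, $\{1,2\}$ for $1\to5$ and $2\to5$, and $\{3,4\}$ for $3\to5$ and $4\to5$. This gives the conditions listed earlier. Every separator for $2\to5$ contains $1$ and $2$, so $\rho(G)=2$.
\end{example}

The coefficient of each power of $x$ in a minor of~\eqref{eq:Mnon} is a linear combination of minors of $R$ of the same size. So (a) implies the ``if'' part of (b). For the converse we use one \emph{test point} for each pair $u<w$:
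\[
Q_{uw}=\begin{cases}
\big(I,\ (e_u+e_w)^{\otimes3}\big)&\text{if }u\to w\in E,\\[2pt]
\big(I+\tfrac12(e_ue_w^T+e_we_u^T),\ 0\big)&\text{otherwise,}
\end{cases}
\]
where the $e_i$ are the standard unit vectors. These points are not in $\M(G)$. Indeed, in the model $\Lambda_{\pa(v),v}=S_{\pa(v),\pa(v)}^{-1}S_{\pa(v),v}$. At $Q_{uw}$ this would give $\Lambda=0$, and then $S$ and $T$ would be diagonal. The ``only if'' part of (b) therefore follows from the next lemma.

\begin{lemma}\label{lem:lower}
Suppose that a linear combination $f$ of minors of $R$ of size at most $r$ vanishes on $\M(G)$, and that $f(Q_{uw})\ne0$. Then $(u,w)$ has a separator of size at most $r-1$.
\end{lemma}

Part (a) and Lemma~\ref{lem:lower} are proved in Section~\ref{sec:proofs}.

\section{Additional equations}\label{sec:additional}

We now allow arbitrary polynomials. Let $\delta(G)$ be the least $d$ such that polynomials of degree at most $d$ cut out $\M(G)$. Theorem~\ref{thm:main} gives $\delta(G)\le\rho(G)+1$.

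Besides the degree, we count the \emph{variances} $s_{ii}$ that occur in a polynomial. This extends the size of a conditioning set, since the variances in $\det S_{C\cup u,C\cup w}$ are those indexed by $C$.

\subsection*{Nested determinants}

Fix $C\subseteq V$. We define sets $\Gamma(v)\subseteq\an(v)$ for $v=1,\dots,n$ in turn. Start with $\Gamma=\{v\}$. As long as possible, add a vertex $p\in\pa(\Gamma)$ such that $p\notin C$ or $\Gamma(p)\cap\Gamma\ne\emptyset$.

Call $A$ \emph{closed} if every $p\in\pa(A)$ lies in $C$ and satisfies $\Gamma(p)\cap A=\emptyset$. The procedure never leaves a closed set containing $v$, so $\Gamma(v)$ is the smallest such set. In particular, $y\in\Gamma(v)$ implies $\Gamma(y)\subseteq\Gamma(v)$. Put $P(v)=\pa(\Gamma(v))\subseteq C$.

\begin{definition}
The set $C$ \emph{resolves} a pair $u<w$ if $\Gamma(u)\cap\Gamma(w)=\emptyset$ and, in case $u\to w\notin E$, also $u\notin P(w)$. For instance, $\pa(w)$ resolves $(u,w)$. Let
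\[
\nu(G)=\max_{u<w}\ \min\{|C|:C\text{ resolves }(u,w)\}.
\]
\end{definition}

Define finite sets $\mathcal Y_v$ of vectors, with coefficients polynomial in $S$, by recursion on $v$. The elements of $\mathcal Y_v$ are the formal determinants
\begin{equation}\label{eq:nested}
\det\begin{bmatrix}\big(S(X_a,Z_p)\big)_{p\in P(v)}&X_a\end{bmatrix}_{a\in P(v)\cup v},
\qquad Z_p\in\bigcup_{y\in\Gamma(p)}\mathcal Y_y,
\end{equation}
expanded along the last column. If $P(v)=\emptyset$, then $\mathcal Y_v=\{X_v\}$. Let $\mathcal E_C$ consist of the polynomials
\[
S(Y,Z),\quad T(Y,Z,X_z)\qquad\big(Y\in\mathcal Y_y,\ Z\in\mathcal Y_v,\ \Gamma(y)\cap\Gamma(v)=\emptyset,\ z\in V\big).
\]

\begin{theorem}\label{thm:nested}
Choose a resolving set $C$ for each pair $u<w$. The union of the families $\mathcal E_C$ cuts out $\M(G)$. Each polynomial in $\mathcal E_C$ has degree less than $2^{|C|+1}$ and involves only variances indexed by $C$.
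\end{theorem}

\begin{example}\label{ex:fan}
Let $G$ be the path $1\to\dots\to k$ together with a common child $w$ of all its vertices. Every separator for $k\to w$ contains $1,\dots,k$, so $\rho(G)=k$. On the other hand, $C=\pa(i)\cup i$ resolves $(i,w)$, since $\Gamma(i)=\{i\}$ and $V\setminus i$ is closed. The other pairs $(i,j)$ are resolved by $\pa(j)$. Hence $\nu(G)\le2$ and $\delta(G)\le7$ for all $k$.
\end{example}

\subsection*{A lower bound for all polynomials}

\begin{definition}
Fix $C\subseteq V$. Every singleton $\{x\}$ is a \emph{cluster} with root $x$. Suppose that $A$ and $B$ are disjoint clusters with roots $x$ and $p$, that $p\in\pa(A)$, and that some $C$-free edge joins $A$ and $B$, in either direction. Then $A\cup B$ is a cluster with root $x$, and we say that $A$ \emph{absorbs} $B$.

A pair $u<w$ is \emph{$C$-linked} if there are disjoint clusters $A$ and $B$ with roots $u$ and $w$ such that either a $C$-free edge joins $A$ and $B$, or $u\to w\notin E$ and $u\in\pa(B)$. Let
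\[
\mu(G)=\max_{u<w}\ \min\{|C|:(u,w)\text{ is not $C$-linked}\}.
\]
\end{definition}

A \emph{multitree} is a DAG with at most one directed path between any two vertices.

\begin{theorem}\label{thm:all}
For every DAG $G$, any family that cuts out $\M(G)$ contains a polynomial that has degree at least $\mu(G)+1$ and involves at least $\mu(G)$ variances. If the non-sinks of $G$ induce a multitree, then $\mu(G)=\nu(G)$.
\end{theorem}

The last hypothesis holds for a polytree with any number of sinks attached in any way. It also holds for every DAG whose directed paths have at most two edges. The two theorems together give the following.

\begin{corollary}\label{cor:bounded}
Suppose that the non-sinks of $G$ induce a multitree. Then $\M(G)$ is cut out by polynomials involving at most $k$ variances each if and only if $k\ge\nu(G)$. Moreover,
\[
\nu(G)+1\le\delta(G)<2^{\nu(G)+1}.
\]
So a family of such DAGs has defining equations of bounded degree if and only if $\nu$ is bounded on it.
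\end{corollary}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}(a)}

The first lemma locates the support of a residual.

\begin{lemma}\label{lem:support}
Let $S\in\MG(G)$, let $A$ be ancestral, let $C\subseteq A$, and let $D$ be a component of $G_A^C$. For $y\in D\setminus C$ put
\[
K_y=\frac{\eps_y}{\omega_y}-\sum_{z\in A:\ y\to z}\lambda_{yz}\frac{\eps_z}{\omega_z}.
\]
Then $K_y$ is orthogonal to $X_a$ for all $a\in A\setminus y$. The families $(K_y)$ and $(X_{y\cdot C})$, indexed by $y\in D\setminus C$, span the same space. In particular, $X_{y\cdot C}$ is supported in $D$.
\end{lemma}

\begin{proof}
Let $a\in A$. Since $b_{za}=0$ for $z\notin A$, we have $S(K_y,X_a)=b_{ya}-\sum_z\lambda_{yz}b_{za}$. This is the $(y,a)$ entry of $(I-\Lambda)(I-\Lambda)^{-1}=I$.

The edges out of $y$ are $C$-free, so $K_y$ is supported in $D$. Since $\pa(D)\subseteq C$, it lies in $\spn(X_{D\cup C})$. Thus both families are linearly independent and lie in the orthogonal complement of $\spn(X_C)$ in $\spn(X_{D\cup C})$. This complement has dimension $|D\setminus C|$.
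\end{proof}

The next two lemmas are also used for Theorem~\ref{thm:nested}.

\begin{lemma}\label{lem:failure}
Let $S$ be positive definite and not in $\MG(G)$. Then there are $\Lambda\in\RR^E$ and a non-edge $u<w$ with the following properties. The vectors $\eps_1,\dots,\eps_{w-1}$ are pairwise orthogonal, and the orthogonal projection $W$ of $\eps_w$ onto their span is a nonzero multiple of a vector monic at $u$.
\end{lemma}

\begin{proof}
For each $w$, let $\sum_{a<w}\gamma_{aw}X_a$ be the projection of $X_w$ onto $\spn(X_1,\dots,X_{w-1})$. Put $\lambda_{aw}=\gamma_{aw}$ for $a\in\pa(w)$. The projection of $\eps_w$ is then $\sum_{a\notin\pa(w)}\gamma_{aw}X_a$. As $S\notin\MG(G)$, it is nonzero for some $w$. Take the least such $w$, and the largest $u\notin\pa(w)$ with $\gamma_{uw}\neq0$.
\end{proof}

\begin{lemma}\label{lem:lift}
Let $S\in\MG(G)$. Suppose that for every $w$, the space $\spn(X_1,\dots,X_{w-1})$ is spanned by vectors $Y$ with the following property: some $Z$, monic at $w$ and with support disjoint from that of $Y$, satisfies $T(Y,Z,\cdot)=0$. Then $(S,T)\in\M(G)$.
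\end{lemma}

\begin{proof}
Assume inductively that $T(\eps_a,\eps_b,\cdot)=0$ for distinct $a,b<w$. For $Y$ and $Z$ as in the statement, this gives $T(Y,\eps_w,\cdot)=T(Y,Z,\cdot)=0$. Hence $T(\eps_a,\eps_w,\cdot)=0$ for all $a<w$. By symmetry, $T$ is diagonal in the basis $(\eps_v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $(S,T)\in\M(G)$. For an edge $u\to w$, Lemma~\ref{lem:support} shows that the support of $X_{w\cdot C}$ avoids $\an(u)$. By~\eqref{eq:disjoint}, the coefficients of $X_{w\cdot C}$ in the basis $(X_v)$ form a left null vector of~\eqref{eq:Medge}.

For a non-edge, $X_{w\cdot C}$ and $X_{y\cdot C}$ have disjoint supports for all $y\in D\setminus C$. So $X_{w\cdot C}$ is orthogonal to $X_{C\cup D}$, and $S_{C\cup w,C\cup D}$ has rank $|C|$. For small $x$ the matrix $S+xT_z$ also lies in $\MG(G)$, so the same holds for it. The minors of~\eqref{eq:Mnon} are polynomial in $x$, so the rank bound holds for all $x$.

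Conversely, assume the rank conditions, and suppose that $S\notin\MG(G)$. Take $u,w,W$ from Lemma~\ref{lem:failure}, and let $C=C_{uw}$. Apply Lemma~\ref{lem:support} to the DAG induced on $\{1,\dots,w-1\}$, with $A=\an(\{u,w\})\setminus w$. The set $D$ is still a component of $G_A^C$, because $w\notin D$.

Condition~\eqref{eq:Mnon} at $x=0$ gives $S(X_w,X_{y\cdot C})=0$ for all $y\in D\setminus C$, and hence $S(X_w,K_u)=0$. Since $\pa(w)\subseteq A\setminus u$, we get $S(W,K_u)=S(\eps_w,K_u)=0$. But $u$ is the largest element of the support of $W$ and the smallest element of the support of $K_u$. So $S(W,K_u)\ne0$, a contradiction. Thus $S\in\MG(G)$.

It remains to check the hypothesis of Lemma~\ref{lem:lift}. Fix $w$. For each $u<w$ let $C=C_{uw}$ and $Z=X_{w\cdot C}$, which is monic at $w$.
\begin{itemize}
\item If $u\to w\in E$, then~\eqref{eq:Medge} gives $T(X_y,Z,\cdot)=0$ for all $y\in\an(u)$. We take $Y=\eps_u$.
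\item Otherwise, let $y\in D\setminus C$ and $N=S+xT_z$. By~\eqref{eq:Mnon}, the Schur complement $N_{y,w}-N_{y,C}N_{C,C}^{-1}N_{C,w}$ vanishes for small $x$. Its derivative at $x=0$ is $T_z(X_{y\cdot C},Z)$. By Lemma~\ref{lem:support} we may take $Y=K_u$.
\end{itemize}
In both cases Lemma~\ref{lem:support} shows that $Y$ and $Z$ have disjoint supports. The support of $Y$ lies in $\{u,\dots,w-1\}$ and contains $u$. So these $w-1$ vectors $Y$ span $\spn(X_1,\dots,X_{w-1})$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lower}}

Grade polynomials by their degree in $S$, by their degree in $T$, and by their \emph{$v$-degree} for each $v\in V$, which counts the occurrences of the index $v$. \emph{Homogeneous} will mean homogeneous in all these gradings. The model is invariant under positive rescaling of $S$, of $T$, and of each variable, so its vanishing ideal is homogeneous. Every minor of $R$ is homogeneous too. We may therefore assume that all minors in $f$ have the same degrees. At least one of them is nonzero at $Q_{uw}$.

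For a polynomial $g$, let $g_0$ be obtained by setting $s_{ii}=1$ for $i\ne u,w$, and setting to zero all other moments with an index outside $\{u,w\}$. If $g$ vanishes on $\M(G)$ and $g(Q_{uw})\ne0$, then $g_0$ is a nonzero polynomial that vanishes on the model of the DAG induced on $\{u,w\}$.

\medskip\noindent\emph{Non-edges.}
Here $f$ involves only $S$. A minor of $S$ that is nonzero at $Q_{uw}$ is either principal or equal to $\pm\det S_{C\cup u,C\cup w}$ with $u,w\notin C$. In either case its degrees determine it up to sign, so $f$ is a multiple of it. Principal minors do not vanish on the model. Hence Lemma~\ref{lem:dsep} applies to a set $C$ with $|C|\le r-1$. Passing to the smaller ancestral set $\an(\{u,w\})$ shows that $C\cap\an(\{u,w\})$ is a separator.

\medskip\noindent\emph{Edges.}
At $Q_{uw}$ the matrix $T_{V,V\times V}$ has rank one, so $f$ has degree at most one in $T$. The degree is exactly one, because $f(I,0)=0$. A minor in $f$ that is nonzero at $Q_{uw}$ thus has rows $B\cup a$, columns $B$ from $S$, and one column $(i,j)$ from $T$, where $a\notin B$ and $a,i,j\in\{u,w\}$. So $f$ has the degrees of the monomial $t_{aij}\prod_{c\in B}s_{cc}$.

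Each $2$-minor of~\eqref{eq:edge} has $u$-degree at least $3$ and positive $w$-degree. The same then holds for $f_0$, and hence for $f$. This leaves two cases:
\begin{enumerate}
\item[(i)] The $u$-degree is $4$. Then $u\in B$, $a=w$, and $i=j=u$.
\item[(ii)] The $u$-degree is $3$. Then either $u\in B$, $a=w$, and $\{i,j\}=\{u,w\}$, or $w\in B$ and $a=i=j=u$.
\end{enumerate}
In both cases $A=B\cup a$ contains $u$, $w$, and every index occurring in $f$. Also $|A|\le r$. Every minor in $f$ has size $|A|$. So it has rows $A$, columns $A\setminus c$ from $S$ for some $c\in A$, and one column $(k,l)$ from $T$. By Cramer's rule it equals
\[
\pm\det(S_{A,A})\,T(X_c^*,X_k,X_l),
\]
where $(X_c^*)_{c\in A}$ is the basis of $\spn(X_A)$ dual to $(X_c)_{c\in A}$ with respect to $S$.

Let $G_0$ be obtained from $G$ by deleting all edges that do not lie within $\an(w)$. Then $\M(G_0)\subseteq\M(G)$. We claim that
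\begin{equation}\label{eq:key}
T(X_w^*,X_u,X_u)=0\quad\text{on }\M(G_0).
\end{equation}
In case (i), the $w$-degree is one. This forces $c=w$, and then $k=l=u$, so~\eqref{eq:key} is immediate. In case (ii), each index in $A\setminus u$ has degree two. This forces $(k,l)=(c,u)$ up to order, so
\[
f=\det(S_{A,A})\sum_{c\in A}\alpha_c\,T(X_c^*,X_c,X_u)
\]
with constants $\alpha_c$. Since $(I,e_u^{\otimes3})$ lies in the model, $\alpha_u=0$. Then $\alpha_w=f(Q_{uw})\ne0$.

Now $w$ is a sink of $G_0$ with parent $u$. So replacing the variable $X_w$ by $X_w+X_u$ maps $\M(G_0)$ to itself. This substitution fixes $\det(S_{A,A})$ and every $X_c^*$ with $c\ne u$. It therefore changes $f$ by $\alpha_w\det(S_{A,A})\,T(X_w^*,X_u,X_u)$, which proves~\eqref{eq:key}.

Put $C=(A\setminus w)\cap\an(w)$. Vertices outside $\an(w)$ are isolated in $G_0$, so on $\M(G_0)$ the vector $X_w^*$ is a positive multiple of $X_{w\cdot C}$. Write $X_{w\cdot C}=\sum_h\theta_h\eps_h$, where the $\theta_h$ are rational functions of $\Lambda$ and the error variances. Then~\eqref{eq:key} reads
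\[
\sum_{h\in\an(u)}\theta_h\,b_{hu}^2\,T(\eps_h,\eps_h,\eps_h)=0.
\]
The third moments of the errors are free parameters, and each $b_{hu}$ here is a nonzero polynomial. So $\theta_h$ vanishes identically for every $h\in\an(u)$.

Fix such an $h$, and add to $G_0$ a new vertex $h'$ with the single edge $h'\to h$. In the Gaussian model of the enlarged graph, the marginal on $V$ lies in $\MG(G_0)$, with $X_{h'}$ entering only the error of $h$. The covariance of $X_{h'}$ and $X_{w\cdot C}$ is thus a multiple of $\theta_h$, and vanishes. By Lemma~\ref{lem:dsep}, $h'$ is not in the component of $w$. The edge $h'\to h$ is $C$-free, so $h$ is not in the component of $w$ in $G^C_{\an(w)}$. Hence $C$ is a separator, and $|C|\le r-1$. \qed

\subsection{Proof of Theorem~\ref{thm:nested}}

Fix $C$ and $\Lambda$. Substitute the structural equations of the vertices of $\Gamma(v)$ into one another, as in~\cite[Proposition 4.2]{GR}. This gives a vector
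\[
Y_v\in X_v+\spn(X_{P(v)})
\]
that is monic at $v$ and supported in $\Gamma(v)$. By triangularity,
\begin{equation}\label{eq:span}
\spn\big(Y_y:y\in\Gamma(v)\big)=\spn\big(\eps_y:y\in\Gamma(v)\big).
\end{equation}

\begin{lemma}\label{lem:Y}
Let $S$ be positive definite, and let $\eps_1,\dots,\eps_{v-1}$ be pairwise orthogonal. Then some vector in $\mathcal Y_v$ has a nonzero coefficient of $X_v$. If $\eps_v$ is also orthogonal to them, then every vector in $\mathcal Y_v$ is a multiple of $Y_v$.
\end{lemma}

\begin{proof}
By induction on $v$ and~\eqref{eq:span}, the choices for $Z_p$ in~\eqref{eq:nested} span $\spn(\eps_y:y\in\Gamma(p))$. The coefficient of $X_v$ is $\det(S(X_a,Z_p))_{a,p\in P(v)}$. It is multilinear in the $Z_p$, and at $Z_p=\eps_p$ it equals $\prod_p\omega_p\ne0$. So it is nonzero for some admissible choice.

Under the second hypothesis, $Y_v$ is orthogonal to every $Z_p$, because $\Gamma(p)\cap\Gamma(v)=\emptyset$. A row operation then turns the last row in~\eqref{eq:nested} into $(0,\dots,0,Y_v)$.
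\end{proof}

By Lemma~\ref{lem:Y} and~\eqref{eq:disjoint}, each $\mathcal E_C$ vanishes on the model. Conversely, let all the chosen polynomials vanish at $(S,T)$, and suppose that $S\notin\MG(G)$. Take $\Lambda,u,w,W$ from Lemma~\ref{lem:failure}, and let $C$ be the set chosen for $(u,w)$. By Lemma~\ref{lem:Y}, some element of $\mathcal Y_w$ can be rescaled to a vector $Z\in X_w+\spn(X_{P(w)})$.

Let $y\in P(w)\cup u$. For each $x\in\Gamma(y)$, the set $\Gamma(x)\subseteq\Gamma(y)$ is disjoint from $\Gamma(w)$, so $\mathcal E_C$ and Lemma~\ref{lem:Y} give $S(Z,Y_x)=0$. By~\eqref{eq:span}, $S(Z,\eps_y)=0$. Since $y\notin\Gamma(w)$, we also have $S(Y_w,\eps_y)=S(\eps_w,\eps_y)=S(W,\eps_y)$. Therefore
\[
W'=W+Z-Y_w\in W+\spn(X_{P(w)})
\]
is orthogonal to $\eps_y$ for all $y\in P(w)\cup u$. Because $u\notin P(w)$, the coefficient of $X_u$ in $W'$ is nonzero. So the largest $y$ for which $X_y$ occurs in $W'$ lies in $P(w)\cup u$. For this $y$ we have $S(W',\eps_y)\ne0$, a contradiction.

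Thus $S\in\MG(G)$. For each pair $u<w$, the chosen set gives vectors $Y_u$ and $Y_w$, monic at $u$ and $w$, with disjoint supports and $T(Y_u,Y_w,\cdot)=0$. Lemma~\ref{lem:lift} shows that $(S,T)\in\M(G)$.

Every evaluation of $S$ in the construction pairs a vector in $\spn(X_{C\cup v})$ with one in $\spn(X_{C\cup y})$, where $y\ne v$. So only variances indexed by $C$ occur.

Finally, write $C=\{c_1<\dots<c_k\}$. If $i$ elements of $C$ precede $v$, then the coefficients in $\mathcal Y_v$ have degree at most $2^i-1$. This follows by induction, since the column $p=c_j$ of~\eqref{eq:nested} has degree at most $2^{j-1}$. The polynomials in $\mathcal E_C$ thus have degree at most $2(2^k-1)+1$. \qed

\subsection{Proof of Theorem~\ref{thm:all}}

We show that a polynomial in the vanishing ideal still vanishes after clusters are contracted. Fix $C$, and let $\mathcal P$ be a partition of $V$ into clusters. Define a mixed graph on the roots as follows, for $r\neq r'$:
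\begin{itemize}
\item $r\to r'$ if $r$ has an edge into the cluster of $r'$;
\item $r\leftrightarrow r'$ if their clusters are joined by a $C$-free edge whose tail is not a root.
\end{itemize}
The root of a cluster is its largest vertex, so $r\to r'$ implies $r<r'$.

Let $\mathcal N(\mathcal P)$ be the following set of pairs $(S,T)$. The roots satisfy linear structural equations along the directed edges, with errors $\eta_r$. The form $T$ is diagonal in these errors, and $S(\eta_r,\eta_{r'})=0$ unless $r=r'$ or $r\leftrightarrow r'$. No positivity is required. Each non-root $h$ has $s_{hh}=1$, and all other moments involving $h$ are zero.

\begin{lemma}\label{lem:contract}
If $g$ vanishes on $\M(G)$ and involves only variances indexed by $C$, then $g$ vanishes on $\mathcal N(\mathcal P)$.
\end{lemma}

\begin{proof}
For the partition into singletons this holds because the parametrization is polynomial in the error variances. Every other partition is reached by absorptions. So assume the claim for $\mathcal P$, and let $\mathcal P'$ arise when the cluster of $x$ absorbs the cluster of $p$. Below, edges refer to the mixed graph of $\mathcal P$, and $y$ ranges over the roots other than $x$ and $p$.

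If $p\in C$, then $p\leftrightarrow x$. Indeed, the $C$-free edge joining the two clusters cannot have tail $p$, and it cannot have tail $x$, since $x>p$.

Fix a point of $\mathcal N(\mathcal P')$. Its equations can be written as
\[
X_x=L_x+L_p+\eta_x,\qquad X_y=L_y+\eta_y,
\]
where each $L_r$ is a linear form in the parents of $r$ other than $p$. We can also write $S(\eta_x,\eta_y)=\alpha_y+\beta_y+\gamma_y$, where $\alpha_y=0$ unless $x\leftrightarrow y$, $\beta_y=0$ unless $p\leftrightarrow y$, and $\gamma_y=0$ unless $p\notin C$ and $p\to y$.

For $t\ne0$, introduce formal variables $\xi,\zeta$ with
\[
S(\xi,\xi)=\frac1t,\quad S(\zeta,\zeta)=S(\eta_x,\eta_x)-\frac1t,\quad S(\zeta,\eta_y)=\alpha_y,\quad S(\xi,\eta_y)=\beta_y,
\]
and $T(\zeta,\zeta,\zeta)=T(\eta_x,\eta_x,\eta_x)$. If $p\in C$, let $q$ be a further variable with $S(q,q)=1$. Otherwise let $q=0$. All unspecified moments involving $\xi,\zeta,q$ are zero. For $\tau\ne0$, the equations
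\begin{align*}
X_p&=\tau L_p+(\tau\xi+q),\\
X_x&=L_x+\tau^{-1}X_p+(\zeta-\tau^{-1}q),\\
X_y&=L_y+t\gamma_y\tau^{-1}X_p+\eta_y
\end{align*}
define a point of $\mathcal N(\mathcal P)$. Since $\gamma_yq=0$, eliminating $X_p$ gives the triangular system
\[
X_x=L_x+L_p+(\xi+\zeta),\qquad X_y=L_y+t\gamma_yL_p+(\eta_y+t\gamma_y\xi),
\]
which does not depend on $\tau$.

Let $\tau\to0$. Then $X_p\to q$, so all moments involving $p$ other than $s_{pp}$ tend to zero. If $p\in C$, then $s_{pp}\to1$. If $p\notin C$, then $g$ does not involve $s_{pp}$.

Now let $t\to0$. The coefficients of the last system tend to those of the fixed point. Its errors have the prescribed third moments, $\xi+\zeta$ has the prescribed variance, and
\[
S(\xi+\zeta,\ \eta_y+t\gamma_y\xi)=\alpha_y+\beta_y+\gamma_y.
\]
The remaining error covariances differ from the prescribed ones by $O(t)$. By continuity, $g$ vanishes at the fixed point.
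\end{proof}

\begin{lemma}\label{lem:linked}
If $g$ is as in Lemma~\ref{lem:contract} and $(u,w)$ is $C$-linked, then $g(Q_{uw})=0$.
\end{lemma}

\begin{proof}
Let $\mathcal P$ consist of the two linking clusters and singletons. If $u\to w\notin E$, the mixed graph contains $u\to w$ or $u\leftrightarrow w$, and either gives $Q_{uw}\in\mathcal N(\mathcal P)$.

If $u\to w\in E$, the mixed graph contains $u\to w$, and in addition $u\leftrightarrow w$ or $u\notin C$. Take $X_u=\eta_u$ and $X_w=X_u+\eta_w$, with third error moments $1$ and $0$. Give all other variables the moments of independent standard Gaussians. If $u\leftrightarrow w$, the error covariances can be chosen so that $S=I$, which gives $Q_{uw}$. If $u\notin C$, take uncorrelated errors $\eta_u,\eta_w$ with variances $0$ and $1$. The resulting point differs from $Q_{uw}$ only in $s_{uu}$, which does not occur in $g$.
\end{proof}

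\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $(u,w)$ attain $\mu(G)$. Some polynomial $f$ of the family is nonzero at $Q_{uw}$, and so is some homogeneous component $g$ of $f$. Let $C$ index the variances in $g$. By Lemma~\ref{lem:linked}, $(u,w)$ is not $C$-linked. Edges out of $w$ play no role in this property, so $|C\setminus w|\ge\mu(G)$. All these variances occur in $f$.

Each monomial of $g_0$ comes from a monomial of $g$ that, by homogeneity, is divisible by $s_{ii}$ for every $i\in C\setminus\{u,w\}$. Hence
\[
\deg f\ge\deg g\ge\deg g_0+|C\setminus\{u,w\}|.
\]
For an edge, $\deg g_0\ge2$ by~\eqref{eq:edge}. For a non-edge, $g$ involves only $S$, and $g_0$ is divisible by $s_{uw}$. If moreover $u\in C$, then $g_0$ has $u$-degree at least two, so $\deg g_0\ge2$. In all cases $\deg f\ge|C\setminus w|+1\ge\mu(G)+1$.

Together with Theorem~\ref{thm:nested}, this gives $\mu(G)\le\nu(G)$. Now suppose that the non-sinks induce a multitree. For the reverse inequality, we show that $C$ resolves every pair that is not $C$-linked.

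First let $v$ be a non-sink, and let $F$ be the set of vertices with a directed path of $C$-free edges to $v$, including $v$. Then $F\subseteq\Gamma(v)$ and $\pa(F)\subseteq C$. If $p\in\pa(F)$ had an ancestor in $F$, that ancestor would have two directed paths to $v$, one inside $F$ and one through $p$. So $F$ is closed, and $\Gamma(v)=F$.

Suppose that $(u,w)$ is not $C$-linked. Choose disjoint clusters $A,B$ with roots $u,w$ and with $A\cup B$ maximal. No $C$-free edge enters either cluster: its tail cannot lie in the other cluster, and otherwise could be absorbed.

Suppose that $p\in\pa(B)$ and $\Gamma(p)$ meets $B$. As $p$ is a non-sink, there is a directed path of $C$-free edges to $p$ whose first vertex, and no other, lies in $B$. The path avoids $A$, since no $C$-free edge enters $A$. Without its first vertex it is a cluster with root $p$, which $B$ can absorb. This contradicts maximality.

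So $B$ is closed, and by the same argument $A$ is closed. Thus $\Gamma(u)\subseteq A$ and $\Gamma(w)\subseteq B$ are disjoint. If $u\to w\notin E$, then $u\notin\pa(B)$, and so $u\notin P(w)$. Hence $C$ resolves $(u,w)$.
\end{proof}

\section{Applications}\label{sec:applications}

\subsection*{Computing the smallest conditions}
A separator for a non-edge is a $d$-separator contained in $\an(\{u,w\})$. For an edge $u\to w$, add a new vertex with an edge to every vertex of $\an(u)$. The separators are then the $d$-separators of this vertex and $w$ that are contained in $\an(w)$. Minimum $d$-separators can be found by a maximum flow computation~\cite{TPP,ZLT}. So $\rho(G)$, and matrices of optimal size, can be computed in polynomial time.

\subsection*{Graphs with small blocks}
A \emph{block} of the skeleton of $G$ is a bridge or a maximal $2$-connected subgraph.

\begin{corollary}
If every vertex has at most $d$ incoming edges in each block, then $\rho(G)\le d$. In particular, $\M(G)$ is cut out in degree at most two if $G$ is a polytree, and in degree at most three if the cycles of the skeleton are edge-disjoint.
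\end{corollary}

\begin{proof}
Given $u<w$, delete $w$ from the skeleton, and let $K$ be the component of $u$. Then $\an(u)\subseteq K$, and the edges between $K$ and $w$ lie in one block. The set $\pa(w)\cap K$ is a separator of size at most $d$.
\end{proof}

\subsection*{Optimal degree}
For the following graphs, the equations of Theorem~\ref{thm:main} have the least degree among all polynomial descriptions.

\begin{corollary}\label{cor:exact}
If $G$ is transitively closed, then
\[
\delta(G)=\rho(G)+1=1+\max_{u<w}|\an(u)\cap\an(w)|.
\]
If the parents of each vertex of $G$ are pairwise adjacent, then $\delta(G)=\rho(G)+1=1+\max_w|\pa(w)|$.
\end{corollary}

\begin{proof}
We have $\mu(G)+1\le\delta(G)\le\rho(G)+1$. If $(u,w)$ is not $C$-linked, then $C$ contains every common parent $h$ of $u$ and $w$, since otherwise the clusters $\{u\}$ and $\{h,w\}$ link the pair. If $u\to w\in E$, then $C$ also contains $u$.

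In a transitively closed DAG these forced vertices form the set $C_0=\an(u)\cap\an(w)$. This set is a separator, because the component of $w$ in $G^{C_0}_{\an(\{u,w\})}$ lies in $\an(w)\setminus\an(u)$. For the second claim, take $w$ of maximum in-degree and let $u$ be its largest parent. The forced vertices then form $\pa(w)$. If $G$ has no edges, the first claim applies.
\end{proof}

Thus the cubics in Example~\ref{ex:intro} cannot be replaced by quadrics, and the complete DAG on $n$ vertices requires degree $n$.

\section{Discussion}\label{sec:discussion}

Theorem~\ref{thm:main} gives the exact size of the rank conditions on the moment matrix needed to define $\M(G)$, for every DAG and on the whole positive definite cone. No genericity or skewness assumption is involved.

For arbitrary polynomials our answer is less complete. For every DAG we have
\[
\mu(G)+1\ \le\ \delta(G)\ \le\ \min\big\{\rho(G)+1,\ 2^{\nu(G)+1}-1\big\}.
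\]
The bounds agree for the graphs of Corollary~\ref{cor:exact}, while Example~\ref{ex:fan} shows that $\delta(G)$ can be much smaller than $\rho(G)$. We do not have a formula for $\delta(G)$ in general, and we do not claim that $\mu(G)=\nu(G)$ outside the class in Corollary~\ref{cor:bounded}. We also do not know whether the exponential dependence on $\nu(G)$ is necessary.

\end{document}
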